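# Recursive Normalized Cuts and the Segments They Contain

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shi and Malik segment an image by splitting its affinity graph recursively, so that later stages of vision can pick objects out of the resulting tree. We prove that this is possible in every connected weighted graph, under a condition that involves the object alone. Let $T$ be a set with conductance $\phi$, $(k+1)$-way expansion constant $\rho_{k+1}$, and $(k+1)$st Dirichlet eigenvalue $\lambda_{k+1}$. If every split minimizes the normalized cut exactly, then $T$ is a union of at most $k$ nodes, up to a small relative error in volume, whenever $\rho_{k+1}\ge C\phi\log 2k$. No tree can improve the order $\log k$. If every split thresholds the second eigenvector at a uniformly random point, the same holds in expectation whenever $\lambda_{k+1}\ge C\phi\log|T|\log^2 2k$. For $k=1$ this order is sharp, and the usual deterministic splitting points can fail. A variant that also uses maximum flows removes the factor $\log|T|$, provided its stopping threshold is matched to $\phi$. None of the bounds depends on the rest of the graph or on the depth of the recursion.

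**Index Terms**—Normalized cut, hierarchical segmentation, spectral partitioning, Dirichlet eigenvalues.

## 1 Introduction

More than 25 years ago, Shi and Malik [18] argued that low-level vision should deliver a hierarchy of regions and leave the final choice of objects to higher-level knowledge. They built the hierarchy from the top down, dividing each region according to the normalized cut criterion. Later systems followed this plan and proposed objects as unions of a few nodes of a segmentation tree [2].

The plan rests on an assumption that the two-way criterion does not obviously support. Each split serves the whole of the current region, and a small object has almost no influence on it. A split through the object is never undone, and the object may have to survive a number of splits comparable to the number of pixels. Two questions arise:

1. Which segments can be assembled from a few nodes of the tree?
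2. Does the answer survive when the NP-hard criterion is replaced by an eigenvector?

We give answers that require no model of the image. The graph need not have an eigengap or a good clustering. We compare the cost of separating a segment $T$ from its surroundings with the cost of finding $k+1$ separate groups inside it. If the second cost exceeds the first by suitable logarithmic factors, then $k$ nodes approximate $T$. The segment need not consist of $k$ well-separated parts, so the results apply equally to regions that can only be subdivided arbitrarily.

The reason is that a split can damage $T$ only by spending one of two limited resources: the edges leaving $T$, and the number of times that a piece of $T$ can be halved. For the exact criterion, damage is measured by cut weight. For eigenvectors, it is measured by the energy of cutoff functions.

Section 2 defines three recursions and states the results. Sections 3, 4, and 5 analyze the recursions in turn. Section 6 discusses earlier work, and Section 7 concludes. The lower bounds are proved in the Appendix.

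## 2 Segments as Unions of Tree Nodes

Let $G$ be a connected graph on a set $V$ of $n$ vertices, with symmetric weights $w_{uv}\ge0$. Loops are allowed. Write $w(X,Y)=\sum_{u\in X,v\in Y}w_{uv}$ and

$$d_v=w(v,V),\qquad \operatorname{vol}X=\sum_{v\in X}d_v,\qquad \partial X=w(X,V\setminus X),\qquad \phi(X)=\frac{\partial X}{\operatorname{vol}X}.$$

The energy and the Laplacian of the subgraph induced by $A$ are

$$\mathcal E_A(g)=\sum_{\{u,v\}\subseteq A}w_{uv}(g_u-g_v)^2,\qquad (\Delta_Ag)_u=\sum_{v\in A}w_{uv}(g_u-g_v).$$

We omit the subscript when $A=V$, and put $\|g\|^2=\sum_v d_vg_v^2$.

Two quantities measure the cost of finding $j$ groups in a set $T$. The *expansion constant* $\rho_j(T)$ is the minimum of $\max_i\phi(X_i)$ over disjoint nonempty sets $X_1,\dots,X_j\subseteq T$. The *Dirichlet eigenvalue* $\lambda_j(T)$ is the $j$th min-max value of $\mathcal E(g)/\|g\|^2$ over functions vanishing outside $T$. Both depend only on edges incident to $T$.

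If $h_1,\dots,h_j$ are nonzero and have disjoint supports in $T$, then

$$\lambda_j(T)\le2\max_i\frac{\mathcal E(h_i)}{\|h_i\|^2}.\tag{1}$$

Indeed, an edge meets at most two supports, so $\mathcal E(\sum a_ih_i)\le2\sum a_i^2\mathcal E(h_i)$; see [8]. In particular, $\lambda_j(V)\le\lambda_j(T)\le2\rho_j(T)\le2$.

### 2.1 The Recursions

The nodes of the tree are subsets of $V$, and the root is $V$. Within a node $A$, each vertex has a mass $m_A(v)$. Masses may be *recomputed*, $m_A(v)=w(v,A)$, or *inherited*, $m_A(v)=d_v$. The criterion of [18] is

$$\mathrm{Ncut}_A(S)=w(S,A\setminus S)\left(\frac1{m_A(S)}+\frac1{m_A(A\setminus S)}\right).$$

Its minimum is at least the second smallest eigenvalue of the system

$$\Delta_Af=\theta\,m_Af.\tag{2}$$

The **exact recursion** splits each node with at least two vertices along a minimizer of $\mathrm{Ncut}_A$. We write $\theta_A$ for the minimum.

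The **eigenvector recursion** treats each such node as follows:

1. Find the second smallest eigenvalue $\theta_A$ of (2), and an eigenvector $f$.
2. Draw $t$ uniformly from $[\min f,\max f]$, using fresh randomness.
3. Split $A$ into $\{f>t\}$ and $\{f\le t\}$.

This is the recursive two-way algorithm of [18] with a random splitting point and without its stopping tests.

The **hybrid recursion** uses inherited masses and a parameter $\tau>0$:

1. Find $\theta_A$ and $f$ as above. If $\theta_A>\tau$, leave $A$ unsplit.
2. Choose the sign of $f$ so that $S_0=\{f>0\}$ has at most half the volume of $A$. Put
$$F(S)=\operatorname{vol}(S\cap S_0)-\frac{\operatorname{vol}S\,\operatorname{vol}S_0}{\operatorname{vol}A}.$$
3. Minimize $w(S,A\setminus S)/F(S)$ over $S\subseteq A$ with $F(S)>0$. If the minimum is at most $\tau$, split along a minimizer. We call this a *flow split*.
4. Otherwise, split off $\{f>t\}$, where $t>0$ and $t^2$ is uniform on $[0,(\max f)^2]$. We call this a *threshold split*.

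Step 3 is the problem that Andersen and Lang [1] solve in polynomial time by maximum flows. A run needs $O(n)$ such calls and $O(n)$ eigenvectors. We assume throughout that eigenvectors are computed exactly.

In all three recursions, a disconnected node is split by removing one component. We then set $\theta_A=0$ and let $f$ be the indicator of that component. In the hybrid recursion, this counts as a flow split.

### 2.2 Main Results

The error of the best description of $T$ by $k$ nodes is

$$e_k(T)=\min\ \frac{\operatorname{vol}\big(T\setminus\bigcup_iA_i\big)+\sum_im_{A_i}(A_i\setminus T)}{\operatorname{vol}T},$$

where the minimum is over families of at most $k$ disjoint nodes. With inherited masses, the numerator is the volume of the symmetric difference. With recomputed masses, a surplus vertex counts with the degree it retains in its node. The empty family shows that $e_k\le1$.

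In the following statements, $1\le k<|T|$, $0<\varepsilon\le1/2$, and

$$\phi=\phi(T),\qquad L=\log_2(2k/\varepsilon),\qquad H=\ln(|T|/\varepsilon).$$

**Theorem 1.** *With either choice of masses, the tree of the exact recursion satisfies the following for all proper subsets $T$ simultaneously.*

(a) $e_1(T)\le20\,\phi/\rho_2(T)$.

(b) *If $\rho_{k+1}(T)\ge5L\phi/\varepsilon^2$, then $e_k(T)\le4\varepsilon$.*

**Theorem 2.** *With either choice of masses, the tree of the eigenvector recursion satisfies the following for each proper subset $T$.*

(a) *If $\Gamma=\lambda_2(T)/\phi\ge2$, then $\mathbb E\,e_1(T)\le700\ln(\Gamma|T|)/\Gamma$.*

(b) *If $\lambda_{k+1}(T)\ge18HL^2\phi/\varepsilon^3$, then $\mathbb E\,e_k(T)\le8\varepsilon$.*

**Theorem 3.** *For each $T\subseteq V$ such that*

$$\frac{\phi}{\varepsilon}\le\tau\le\frac{\varepsilon^2\lambda_{k+1}(T)}{140L^2},$$

*the hybrid recursion has $\mathbb E\,e_k(T)\le16\varepsilon$, even if only leaves may be used.*

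None of the recursions is told $T$, $k$, or $\varepsilon$. Running the hybrid recursion for each power of two $\tau$ between $\min_{\emptyset\ne X\ne V}\phi(X)$ and $2$ covers every proper subset with $\lambda_{k+1}(T)\ge280L^2\phi/\varepsilon^3$.

The Appendix shows that no tree can improve the rate in Theorem 1(a) or the order $\log k$ in Theorem 1(b). It also shows that Theorem 2(a) needs the factor $\log|T|$, and fails for splits at zero, at the median, or at the best threshold.

### 2.3 Example: A Region in a Brightness Image

Suppose that weights are at most 1 and vanish beyond distance $r$, as in [18]. Let $T$ be an $s\times s$ square in which adjacent pixels have weight at least $a$. Suppose every edge leaving $T$ has weight at most $\beta\le1$. Comparison with the unweighted grid gives

$$\phi=O(\beta/s),\qquad\rho_{k+1}(T)=\Omega(\sqrt k/s),\qquad\lambda_{k+1}(T)=\Omega(k/s^2),$$

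with constants depending on $a$ and $r$.

The exact tree therefore has a single node with error $O(\beta)$, whatever the rest of the image contains. The eigenvector tree has one with expected error $O(\beta s\ln(s/\beta))$. Even with no contrast, $\beta=1$, the exact tree describes the square to any fixed accuracy with a number of nodes independent of $s$ and $n$.

### 2.4 Stopping the Recursion

From now on, fix $T$ and scale the weights so that $\operatorname{vol}T=1$. Then $\partial T=\phi$.

For $\tau>0$, the *$\tau$-leaves* are the maximal nodes that are singletons or have $\theta_A>\tau$. They partition $V$, and every node strictly above them has $\theta_A\le\tau$. For the first two recursions, $\tau$ is only a device of the proof. Define

$$r_k=1-\max\sum_im_{A_i}(T\cap A_i),$$

where the maximum is over families of at most $k$ distinct $\tau$-leaves. Note that $r_k\le 1$.

**Lemma 1.** *We have $e_k(T)\le r_k+2\phi/\tau$, using only $\tau$-leaves.*

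**Proof.** If a $\tau$-leaf $A$ meets both $T$ and its complement, then $\mathrm{Ncut}_A(T\cap A)>\tau$. Hence every $\tau$-leaf satisfies

$$\min\{m_A(A\cap T),\,m_A(A\setminus T)\}\le2w(A\cap T,A\setminus T)/\tau.$$

These minima sum to at most $2\phi/\tau$. From the family attaining $r_k$, keep the leaves with $m_A(A\setminus T)\le m_A(A\cap T)$. The resulting error is at most $r_k$ plus the sum of the minima. □

For a single leaf $A$, put $R=T\cap A$ and $z=\operatorname{vol}(T\setminus A)$. Then $m_A(R)\ge\operatorname{vol}R-\partial R\ge(1-z)-(\phi+z)$, so

$$r_1\le2z+\phi.\tag{3}$$

For general $k$, call a node *active* if it lies strictly above the $\tau$-leaves and $\operatorname{vol}(T\cap A)\ge\varepsilon/k$. Ancestors of active nodes are active. The maximal inactive nodes partition $V$, and we call their nonempty intersections with $T$ the *pieces*. Each piece either has volume less than $\varepsilon/k$ or comes from a $\tau$-leaf.

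At each active node we will designate one of the two parts of $T\cap A$, possibly empty, as $X_A$. If $X_A$ always has at most half the volume of $T\cap A$, then

$$\text{each vertex lies in at most }L\text{ of the sets }X_A.\tag{4}$$

Indeed, a vertex lying in $j$ of them forces $2^{-(j-1)}\ge\varepsilon/k$.

## 3 The Exact Recursion

We use optimality only through one exchange argument.

**Lemma 2.** *Let $C$ be either side of an exact split of $A$ with $\theta_A\le\tau$, or of a flow split. Then $X=T\cap C$ satisfies*

$$w(X,A\setminus C)\le w(X,V\setminus T)+\tau\operatorname{vol}X.$$

**Proof.** This is trivial for a disconnected node. For an exact split, let $F(S)=m_A(S)m_A(A\setminus S)/m_A(A)$. For a flow split, let $F$ be as in Section 2.1. In both cases, there is a $\theta\in[0,\tau]$ such that $w(S,A\setminus S)\ge\theta F(S)$ for all $S\subseteq A$, with equality at the chosen split.

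Moving $X$ to the other side changes $F$ by at most $\operatorname{vol}X$. It therefore lowers the cut by at most $\tau\operatorname{vol}X$. The decrease equals $w(X,A\setminus C)-w(X,C\setminus X)$, and $C\setminus X\subseteq V\setminus T$. □

**Proof of Theorem 1(a).** Write $\rho=\rho_2(T)$. We may assume $\rho\ge20\phi$. Set $\tau=\rho/2$, and descend from the root to a $\tau$-leaf, always entering a child with the larger share of $T$.

At any node on this path, let $R$ be the part of $T$ that remains, let $Z=T\setminus R$, and let $z=\operatorname{vol}Z$. Summing Lemma 2 over the disjoint parts lost so far gives $w(Z,R)\le w(Z,V\setminus T)+\tau z$. Thus

$$\partial Z\le2\phi+\tau z,\qquad\partial R\le\phi+\tau z.$$

We claim that $z\le4\phi/\rho$ throughout. If this holds before a split, then after it $\operatorname{vol}R\ge2/5$ and $z\le3/5$. Consequently,

$$\phi(R)\le\frac{\rho/20+3\rho/10}{2/5}<\rho.$$

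By the definition of $\rho$, either $Z$ is empty or $\phi(Z)\ge\rho$. In both cases $\rho z\le2\phi+\rho z/2$, which proves the claim. Since $\rho\le1$, Lemma 1 and (3) give $e_1\le13\phi/\rho$. □

**Proof of Theorem 1(b).** Write $\rho=\rho_{k+1}(T)$ and set $\tau=\phi/\varepsilon$. At each active node, let $X_A$ be the lighter part of $T\cap A$. By Lemma 2 and (4), the edges between different pieces have total weight at most $L(\phi+\tau)$. Hence

$$\sum_P\partial P\le\phi+2L(\phi+\tau)\le5L\tau.$$

At most $k$ pieces have conductance less than $\rho$. Select those among them with volume at least $\varepsilon/k$. They come from $\tau$-leaves, and the others among them have total volume at most $\varepsilon$.

Each piece of conductance at least $\rho$ has volume at most $\partial P/\rho$. A selected piece $P=T\cap A$ satisfies $\operatorname{vol}P-m_A(P)\le\partial P\le\partial P/\rho$. Therefore $r_k\le\varepsilon+5L\tau/\rho\le2\varepsilon$, and Lemma 1 completes the proof. □

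## 4 The Eigenvector Recursion

Level sets of an eigenvector need not satisfy Lemma 2. A split can remove much more weight inside $T$ than on its boundary. The eigenvalue equation does, however, control the current passing through $T$.

### 4.1 The Effect of One Split

Let $A$ be a node with $\theta_A\le\tau$ and $R=T\cap A\ne\emptyset$. Choose a median $c$ of $f$ on $R$, with respect to volume, that is a value of $f$ on $R$. Almost surely $t$ is not a value of $f$.

Let $X_A$ be the set of vertices of $R$ that $t$ separates from $c$. Then $\operatorname{vol}X_A\le\frac12\operatorname{vol}R$. Define

$$I_A=\sum_{u\in R,\ v\in A\setminus T}w_{uv}|f_u-f_v|+\tau\sum_{u\in R}d_u|f_u-c|.$$

**Lemma 3.** *Let $\chi$ be monotone and $a$-Lipschitz, with values in an interval of length $b$. Then $\mathcal E_R(\chi\circ f)\le abI_A$.*

**Proof.** Put $q=\Delta_Rf$. By (2),

$$q_u=\theta_Ac\,m_A(u)+\Big[\theta_Am_A(u)(f_u-c)-\sum_{v\in A\setminus T}w_{uv}(f_u-f_v)\Big].$$

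The bracketed terms have total absolute value at most $I_A$, and the first terms all have the same sign. So either the positive or the negative part of $q$ has sum at most $I_A$. Since $\sum_Rq_u=0$, both do. For $g=\chi\circ f$, monotonicity gives

$$\mathcal E_R(g)\le a\Big|\sum_{\{u,v\}\subseteq R}w_{uv}(g_u-g_v)(f_u-f_v)\Big|=a\Big|\sum_{u\in R}g_uq_u\Big|\le abI_A.\qquad\square$$

The next lemma sums such estimates without reference to the depth of the tree.

**Lemma 4.** *Let $\mathcal A$ be a family of nodes as above, where membership of a node is decided before its splitting point is drawn. Suppose the costs $D_A\in[0,\kappa]$ vanish when $X_A$ is empty and satisfy $D_A\le KI_A/|t-c|$. Then, for $0<x\le\kappa$,*

$$\mathbb E\sum_{A\in\mathcal A}D_A\le|T|x+2K\ln\frac\kappa x\,\Big(\phi+\tau\,\mathbb E\sum_{A\in\mathcal A}\operatorname{vol}X_A\Big).$$

**Proof.** Condition on the history up to $A$, and let $\ell=\max f-\min f$. Let $W_A$ be the weight of the edges between $R$ and $A\setminus T$ that the split severs. Two values are separated with probability equal to their distance divided by $\ell$. Therefore

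$$\mathbb E[W_A+\tau\operatorname{vol}X_A]=I_A/\ell.$$

Also, $\Pr(D_A>y)\le2KI_A/(\ell y)$. Integrating over $x\le y\le\kappa$ gives

$$\mathbb E(D_A-x)_+\le2K\ln(\kappa/x)\,\mathbb E[W_A+\tau\operatorname{vol}X_A].$$

Now sum over $\mathcal A$. Each edge is severed only once, so $\sum W_A\le\phi$. Fewer than $|T|$ nodes divide their share of $T$, so $\sum\min(D_A,x)\le|T|x$. □

### 4.2 A Segment in One Node

We now prove Theorem 2(a). Write $\lambda=\lambda_2(T)$ and $\kappa=\lambda/8$. We may assume $\Gamma\ge28$, since otherwise the bound exceeds 1.

First, if $u$ is supported on a subset of $T$ of volume at most $1/2$, then

$$\mathcal E(u)\ge2\kappa\|u\|^2.\tag{5}$$

To see this, take $\|u\|=1$. Its inner product with $\mathbf 1_T$ is at most $1/\sqrt2$ in absolute value. Thus $g=au+b\mathbf 1_T$ satisfies

$$\|g\|^2\ge(1-1/\sqrt2)(a^2+b^2),\qquad\mathcal E(g)\le(\mathcal E(u)+\phi)(a^2+b^2).$$

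The min-max principle gives $\mathcal E(u)\ge(1-1/\sqrt2)\lambda-\phi\ge\lambda/4$.

When only $R\subseteq T$ remains, we measure the damage by

$$J(R)=\min\big\{\mathcal E(h)+\kappa(1-\|h\|^2):\ 0\le h\le1,\ h=0\text{ outside }R\big\}.$$

This quantity can only increase as $R$ shrinks. Moreover, $J(T)\le\phi$ and $\kappa\operatorname{vol}(T\setminus R)\le J(R)\le\kappa$.

**Lemma 5.** *Suppose $g:R\to[0,1]$ equals 1 on $X$ and has support of volume at most $1/2$. Then $J(R\setminus X)\le J(R)+5\mathcal E_R(g)$.*

**Proof.** Let $h$ attain $J(R)$, and put $\nu_v=h_v(\kappa d_vh_v-(\Delta h)_v)$. By optimality, $\nu_v=0$ unless $h_v=1$. When $h_v=1$, optimality gives $\nu_v\ge0$, while $(\Delta h)_v\ge0$. Thus $0\le\nu_v\le\kappa d_vh_v^2$ for all $v$.

For any function $p$, we have

$$(h_up_u-h_vp_v)^2=h_uh_v(p_u-p_v)^2+(h_u-h_v)(h_up_u^2-h_vp_v^2).$$

Summing over edges gives the ground state identity

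$$\mathcal E(hp)-\kappa\|hp\|^2=\sum_{\{u,v\}\subseteq R}w_{uv}h_uh_v(p_u-p_v)^2-\sum_v\nu_vp_v^2.\tag{6}$$

Taking $p=1$ shows that $J(R)=\kappa-\sum\nu_v$. Taking $p=g$ and using (5), we get

$$\sum\nu_vg_v^2\le\kappa\|hg\|^2\le\mathcal E(hg)-\kappa\|hg\|^2\le\mathcal E_R(g)-\sum\nu_vg_v^2.$$

So $2\sum\nu_vg_v^2\le\mathcal E_R(g)$. Finally, $h(1-g^2)$ is admissible for $R\setminus X$. By (6) with $p=1-g^2$,

$$J(R\setminus X)\le\kappa+4\mathcal E_R(g)-\sum\nu_v(1-2g_v^2)\le J(R)+5\mathcal E_R(g).\qquad\square$$

**Proof of Theorem 2(a).** Put $H_1=\ln(\Gamma|T|)$ and $\tau=\kappa/(20H_1)$. Descend to a $\tau$-leaf, always entering the child that contains the median value $c$.

At each step, truncate $(f-c)/(t-c)$ to $[0,1]$ on $R$. The resulting function equals 1 on $X_A$ and is supported strictly on one side of the median. Lemmas 3 and 5 give

$$D_A:=J(R\setminus X_A)-J(R)\le5I_A/|t-c|.$$

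Let $z=\sum\operatorname{vol}X_A$ be the volume lost along the path. Lemma 4 with $x=\phi/|T|$ yields

$$\kappa\,\mathbb Ez\le\phi+\mathbb E\sum D_A\le2\phi+10H_1(\phi+\tau\,\mathbb Ez)\le11H_1\phi+\tfrac12\kappa\,\mathbb Ez.$$

Hence $\mathbb Ez\le176H_1/\Gamma$. Since $\phi\le2/\Gamma$, Lemma 1 and (3) give

$$\mathbb Ee_1\le(352H_1+2+320H_1)/\Gamma\le700H_1/\Gamma.\qquad\square$$

### 4.3 A Segment in Several Nodes

For general $k$, inequality (5) is unavailable, and we must follow both sides of each split. We place a thin buffer around each threshold. The buffers exist only in the analysis.

The next lemma is stated in a form that also serves Section 5. It holds for any choice of active nodes that is closed under ancestors and lies strictly above the $\tau$-leaves.

**Lemma 6.** *Suppose that, apart from pieces of total volume $\zeta$, every piece comes from a $\tau$-leaf or has volume less than $\varepsilon/k$. For each active $A$, let $s_A:T\cap A\to[-1,1]$ satisfy $s_A(u)s_A(v)\le0$ whenever the split separates $u$ from $v$. Let $B$ be the set of vertices at which some $|s_A|$ is less than 1. Then, with $\kappa=\lambda_{k+1}(T)/2$,*

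$$r_k\le\varepsilon+\zeta+\operatorname{vol}B+\frac1\kappa\Big(\phi+\sum_{A\text{ active}}\mathcal E_{T\cap A}(s_A)\Big).$$

**Proof.** For $v\in T$, let $h_v$ be the minimum of $|s_A(v)|$ over active nodes containing $v$, or 1 if there are none. For each piece $P$, put $h_P=h\mathbf 1_P$. We claim that

$$\sum_P\mathcal E(h_P)\le\phi+\sum_A\mathcal E_{T\cap A}(s_A).\tag{7}$$

There are three kinds of edges.

1. Edges leaving $T$ contribute at most $\phi$.
2. If $u$ and $v$ lie in the same piece, they lie in the same active nodes. Then $(h_u-h_v)^2\le\sum_A(s_A(u)-s_A(v))^2$, summed over those nodes.
3. If they lie in different pieces, some active $A$ separates them. Then $h_u^2+h_v^2\le(s_A(u)-s_A(v))^2$.

This proves (7).

By (1), at most $k$ pieces satisfy $\mathcal E(h_P)<\kappa\|h_P\|^2$. Select those among them that come from $\tau$-leaves. The others among them have total volume at most $\varepsilon+\zeta$.

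Every piece with $\mathcal E(h_P)\ge\kappa\|h_P\|^2$ has $\operatorname{vol}P\le\operatorname{vol}(P\cap B)+\mathcal E(h_P)/\kappa$. Since $\kappa\le1$, a selected piece $P=T\cap A$ satisfies

$$\operatorname{vol}P-m_A(P)\le\operatorname{vol}(P\cap B)+w(P\setminus B,V\setminus P)\le\operatorname{vol}(P\cap B)+\mathcal E(h_P)/\kappa.$$

Add these bounds and apply (7). □

**Proof of Theorem 2(b).** Set $\tau=\phi/\varepsilon$, $\eta=\varepsilon/L$, and $\kappa=\lambda_{k+1}(T)/2$. Use the active nodes of Section 2.4, so that $\zeta=0$. If $X_A$ is empty, put $s_A=1$. Otherwise, let $s_A$ be

$$\frac{f-t}{\eta|t-c|}\quad\text{truncated to }[-1,1].$$

We first bound the buffer. Let $a=|f_v-c|$. For $|s_A(v)|<1$, the point $t$ must lie on the same side of $c$ as $f_v$, with

$$a/(1+\eta)<|t-c|<a/(1-\eta).$$

This interval has length at most $3\eta a$. The event $v\in X_A$ corresponds to an interval of length $a$ inside the range of $f$. By (4),

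$$\mathbb E\operatorname{vol}B\le3\eta\,\mathbb E\sum_A\operatorname{vol}X_A\le3\varepsilon.$$

Next, let $D_A=\min\{\kappa,\mathcal E_{T\cap A}(s_A)\}$. Lemma 6 remains true with $D_A$ in place of the energies, because its right side is at least 1 if any energy is truncated. By Lemma 3, we may apply Lemma 4 with $K=2/\eta$ and $x=\varepsilon\kappa/|T|$. This gives

$$\mathbb E\sum_AD_A\le\varepsilon\kappa+\frac{4H}{\eta}(\phi+\tau L)\le\varepsilon\kappa+\frac{8HL^2\tau}{\varepsilon}.$$

Consequently, $\mathbb Er_k\le5\varepsilon+9HL^2\tau/(\varepsilon\kappa)\le6\varepsilon$. Lemma 1 adds $2\varepsilon$. □

## 5 The Hybrid Recursion

The factor $H$ arose from splitting points close to the median of $f$ on $T\cap A$, which the algorithm does not know. We can avoid it by centering the analysis at zero, provided that $T\cap A$ does not lie almost entirely in $\{f>0\}$. The flow step ensures this wherever the boundary of $T$ is light.

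**Proof of Theorem 3.** Call a node $A$ *exposed* if

$$w(T\cap A,A\setminus T)\ge\tfrac14\tau\operatorname{vol}(T\cap A).$$

Remove exposed nodes and their descendants from the active family. The pieces that come from exposed nodes have total volume $\zeta\le4\phi/\tau\le4\varepsilon$.

Let $A$ be active and let $R=T\cap A$. At a flow split, let $X_A$ be the lighter part of $R$. At a threshold split, let $X_A=R\cap\{f>t\}$. In the second case Step 3 failed, so

$$\operatorname{vol}(R\cap S_0)-\tfrac12\operatorname{vol}R\le F(R)\le w(R,A\setminus R)/\tau<\tfrac14\operatorname{vol}R.$$

Thus $\operatorname{vol}X_A\le\frac34\operatorname{vol}R$ in both cases. Each vertex therefore lies in at most $1+\log_{4/3}(k/\varepsilon)\le3L$ of the sets $X_A$.

*Flow splits.* Let $s_A=\pm1$ according to the side of the split. By Lemma 2, these functions have total energy at most $4\cdot3L(\phi+\tau)\le24L\tau$.

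*Threshold splits.* Scale $f$ so that $\max f=1$. Then $t$ has density $2t$ on $[0,1]$. Put $g=\max(f,0)$ and $\eta=\varepsilon/(3L)$, and let $s_A$ be $(g-t)/(\eta t)$ truncated to $[-1,1]$. If $g_u\le g_v$, then

$$(s_A(v)-s_A(u))^2\le\frac{g_v-g_u}{\eta^2t^2}\int_{g_u}^{g_v}\mathbf 1\{|y-t|<\eta t\}\,dy.$$

Integrating in $t$ first, conditionally on the history up to $A$, we obtain

$$\mathbb E\,\mathcal E_R(s_A)\le\frac2{\eta^2}\ln\frac{1+\eta}{1-\eta}\ \mathcal E_R(g)\le\frac5\eta\,\mathcal E_R(g).\tag{8}$$

We have $g_u(f_v-f_u)\le g_u(g_v-g_u)\le|g_v^2-g_u^2|$. The eigenvalue equation therefore gives

$$\mathcal E_R(g)\le\sum_{u\in R}g_u(\Delta_Rf)_u\le\tau\sum_{u\in R}d_ug_u^2+\sum_{u\in R,\ v\in A\setminus T}w_{uv}|g_v^2-g_u^2|.$$

The right side is exactly $\mathbb E[\tau\operatorname{vol}X_A+W_A]$, where $W_A$ is again the weight of the severed boundary edges. By (8), the expected total energy of the threshold splits is at most

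$$(5/\eta)(3L\tau+\phi)\le60L^2\tau/\varepsilon.$$

*The buffer.* Only threshold splits contribute to $B$. At such a split,

$$\Pr(|s_A(v)|<1)\le g_v^2\big((1-\eta)^{-2}-(1+\eta)^{-2}\big)\le8\eta\Pr(v\in X_A).$$

Hence $\mathbb E\operatorname{vol}B\le8\eta\cdot3L=8\varepsilon$.

Since $L/\varepsilon\ge4$, the sum of $\phi$ and all the energies has expectation at most $70L^2\tau/\varepsilon$. Lemma 6 now gives

$$\mathbb Er_k\le9\varepsilon+\frac{4\phi}\tau+\frac{140L^2\tau}{\varepsilon\lambda_{k+1}(T)}\le10\varepsilon+\frac{4\phi}\tau.\tag{9}$$

By Lemma 1, $\mathbb Ee_k\le10\varepsilon+6\phi/\tau\le16\varepsilon$. □

### 5.1 Comparison with the Simultaneous K-Way Method

Shi and Malik offer two ways to obtain many segments: recursion on one eigenvector, or simultaneous use of many. Projection onto the first $k$ eigenvectors approximates every function $g$ with squared error at most $\mathcal E(g)/\lambda_{k+1}(V)$, and no $k$-dimensional space has a better uniform bound. Outside a small part of the graph, $k$ leaves come within a factor $O(\log^2 2k)$ of this bound.

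**Corollary 1.** *Let $1\le k<n$ and $0<\varepsilon\le1/2$. Run the hybrid recursion with $\tau=\varepsilon^2\lambda_{k+1}(V)/(140L^2)$. Its $k$ largest leaves $A_i$ (all leaves, if there are fewer) cover an expected fraction at least $1-10\varepsilon$ of the volume. For all functions $g$ simultaneously,*

$$\sum_i\min_{c\in\mathbb R}\sum_{v\in A_i}d_v(g_v-c)^2\le\frac{140L^2}{\varepsilon^2}\,\frac{\mathcal E(g)}{\lambda_{k+1}(V)}.$$

**Proof.** Apply (9) with $T=V$, for which $\phi=0$. Every leaf is a singleton or has second eigenvalue greater than $\tau$, so its term is at most $\mathcal E_{A_i}(g)/\tau$. □

## 6 Relationship to Earlier Work

The closest analysis of the same type of algorithm is that of Kannan, Vempala, and Vetta [7]. They assume a good clustering of the whole graph and bound the inner conductance and total cut weight of the output, with logarithmic losses in $n$. The halving count (4) comes from their style of argument. A bound on total cut weight does not protect an individual segment, which may carry a negligible share of that weight.

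Recursive spectral splitting is also known to recover hierarchical stochastic block models [10]. Simultaneous spectral clustering recovers a partition of the whole graph when $\lambda_{k+1}(V)$ is much larger than the conductances of its parts [16]. Guattery and Miller [6] gave graphs on which spectral cuts are poor. Theorem 2 applies to those graphs too, because it concerns the volume of the error and makes no claim about cut values.

For $k=1$, our hypothesis resembles those used to find a single cluster. Zhu, Lattanzi, and Mirrokni [20] recover, from a seed, a set whose inverse mixing time is large compared with its conductance. Makarychev, Makarychev, and Vijayaraghavan [14] obtain constant-factor bicriteria approximations by semidefinite programming when one side of a cut is a spectral expander and the other is arbitrary. Theorems 1 and 2 instead produce one tree for all targets and scales, and allow targets with no internal gap. The idea of judging a tree by the targets that it contains was formalized by Balcan, Blum, and Vempala [4]. Räcke's trees [17] serve a different purpose, representing all cut values within a factor polylogarithmic in $n$.

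### 6.1 Relationship to Spectral Graph Theory

A set of conductance much smaller than $\lambda_{k+1}(V)$ lies near the span of $k$ eigenvectors. This underlies subspace enumeration [3], which searches that span in time exponential in $k$. Theorem 3 represents such a set by $k$ members of an explicit partition, at a loss of order $\log^2 2k$ in the hypothesis. It also replaces $\lambda_{k+1}(V)$ by the larger, local quantity $\lambda_{k+1}(T)$. It does not say which members to choose.

Higher-order Cheeger inequalities [9], [12] find many sparse cuts when an eigenvalue is small. Corollary 1 concerns the opposite direction. There, Oveis Gharan and Trevisan [15] find in polynomial time a partition into at most $k$ parts of inner conductance $\Omega(\lambda_{k+1}(V)^2/k^4)$, and Sun, Zhang, and Zhou [19] attain this in nearly linear time. Corollary 1 gives spectral gap, and hence inner conductance, $\Omega(\varepsilon^2\lambda_{k+1}(V)/L^2)$. In exchange, it omits an expected $O(\varepsilon)$ fraction of the volume and states no bound on outer conductance.

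Several tools are borrowed. Lemma 2 is an exchange argument of the kind used for cut improvement and fair cuts [1], [11]. Smooth cutoffs and buffers appear in [9], [13], and the law of $t$ in the hybrid recursion comes from the standard proof of Cheeger's inequality. Testing an equation against a truncation of its solution, as in Lemma 3, is classical in potential theory, as is identity (6); see [5] for the latter. The step that makes our estimates local is to charge each cutoff to the boundary edges and the volume that the same split separates.

## 7 Conclusion

We have shown that the normalized cut tree approximates a segment by $k$ nodes whenever the segment is sufficiently cheaper to separate than to break into $k+1$ groups. For the exact criterion, the required ratio is of order $\log 2k$, which is optimal among all trees. With eigenvectors and random splitting points, a spectral form of the statement holds in expectation, with a dependence on $\log|T|$ that cannot be removed. A flow step removes it at a prescribed scale.

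We do not know whether $\log^2 2k$ can be replaced by $\log 2k$ in Theorems 2 and 3, or whether the powers of $\varepsilon$ are optimal.

## Appendix

### Lower Bounds

The examples work with either choice of masses.

For the rate in Theorem 1(a), take a path $a,b,c$ with unit edges and equal heavy loops at $a$ and $c$. Both $T=\{a,b\}$ and $T=\{b,c\}$ have $\rho_2(T)=1$ and $\phi=1/\operatorname{vol}T$. No tree has both as nodes, and one that is missing has $e_1(T)\ge2\phi/\rho_2(T)$.

**Proposition 1.** *For every power of two $k\ge32$, there is a graph with sets $T_1,\dots,T_q$ satisfying*

$$2\rho_{k+1}(T_i)\ge\lambda_{k+1}(T_i)\ge\tfrac15\phi(T_i)\log_2k,$$

*such that the average of $e_k(T_i)$ is at least $1/6$ for every tree.*

**Proof.** Let $q=10\log_2k$. Take the cube $\{0,1\}^q$ with unit edges and a loop of weight $q$ at every vertex, and let $T_i=\{x:x_i=1\}$. Then $\phi=1/(2q)$, and the Dirichlet eigenvalues of $T_i$ are $(1+2j)\phi$ with multiplicity $\binom{q-1}j$. At most $2^{0.081q}\le k$ of them have $j\le q/100$. Thus $\lambda_{k+1}(T_i)\ge q\phi/50$.

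Given a tree, order the vertices so that every node is an interval. Divide the order into $k^2$ equal blocks. A union of $k$ nodes differs from a union of blocks on at most a fraction $2/k$ of the cube.

For uniform $x$, the block containing $x$ has entropy $q/5$ bits. The conditional entropies of the bits $x_i$, given the block, therefore average at least $4/5$. The binary entropy of $0.24$ is less than $4/5$. By Fano's inequality and concavity, the best predictors of the bits from the block have average error at least $0.24$.

Finally, $m_A(v)\ge d_v/2$ and each $T_i$ is half the cube. So the average of $e_k(T_i)$ is at least $0.24-2/k>1/6$. □

**Proposition 2.** *There are graphs and sets $T$ with $\lambda_2(T)/\phi$ arbitrarily large for which splitting the eigenvector at zero, at its median, or at the threshold minimizing Ncut gives $e_1(T)\ge1/2$.*

**Proof.** Give vertices $a,b$ loops of weight $M$, and join them by two paths. The first is $a,p,q,b$, with weights $\beta,1,\beta$. The second has $2N+1$ edges, where $N>3/\beta$. Its middle edge has weight 1 and its other edges have weight 3. For $T=\{p,q\}$, we have $\lambda_2(T)/\phi\ge1/\beta$.

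Let $M\to\infty$, and normalize the eigenvector at the root by $\max|f|=1$. Its eigenvalue is $O(1/M)$, and it is orthogonal to the constants with respect to the masses. Up to sign, it therefore converges to the function that equals $-1$ at $a$, equals $1$ at $b$, and is harmonic elsewhere.

This function is antisymmetric and strictly monotone on both paths. Since $N>3/\beta$, the values on the middle edge of the long path lie strictly between those at $p$ and $q$. The central threshold cut thus has weight 2 and separates $p$ from $q$. Every other threshold cut has weight greater than 3. Both sides of any threshold cut have mass $M+O(1)$, so all three rules choose the central cut for large $M$. Only the root then contains both $p$ and $q$, and its error exceeds 1. □

**Proposition 3.** *There are a constant $c>0$ and graphs with arbitrarily large sets $T$ such that $\lambda_2(T)\ge c\,\phi\ln|T|$, but the eigenvector recursion has $\mathbb Ee_1(T)\ge1/4$.*

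**Proof.** Let $T=\{u_1,\dots,u_N\}$ induce a 3-regular expander with unit weights. Put $\beta=C_0/\ln N$, where $C_0$ is a large constant and $N$ is large enough that $\beta\le1$. Join each $u_i$ to a common hub $o$ and to its own pendant vertex $a_i$, by edges of weight $\beta$. Then $\phi\le\beta$, and $\lambda_2(T)$ is bounded below by an absolute constant. Give $o$ a loop of weight $M^{N+1}$, and give $a_i$ a loop of weight $M^{N+1-i}$.

*The limiting process.* Consider a node $\{o\}\cup R\cup\{a_j:j\in Q\}$, where $R\subseteq T$, the set $Q$ is nonempty, and $u_j\in R$ for all $j\in Q$. The root has this form. Let $i=\min Q$.

Cutting off $a_i$ shows that the second eigenvalue is $O(1/m_A(a_i))$. Normalize $\max|f|=1$ and let $M\to\infty$. Equation (2) gives $\Delta_Af\to0$ outside $\{o,a_i\}$, and orthogonality to the constants gives $f_o\to0$. Up to sign, $f$ converges to the harmonic function $p$ with $p_o=0$ and $p_{a_i}=1$.

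There are finitely many possible nodes. So the branch containing $o$, followed until $Q$ is empty, converges in law to the process that removes $\{p>t\}$ for uniform $t\in[0,1]$. This process preserves the form of the node, because $p_{a_j}=p_{u_j}$ for $j\ne i$.

*Many vertices are removed.* On $R$, harmonicity reads

$$(\beta+\Delta_R)p=\beta(1-p_{u_i})\mathbf 1_{\{u_i\}}.\tag{10}$$

Summing gives $\sigma:=\sum_Rp_v=1-p_{u_i}$, and so $1/2\le\sigma\le1$. The expected number of vertices of $T$ removed in the step is $\sigma$.

Let $K\le N$ be the number of steps, and let $Z$ be the total number of vertices of $T$ removed. Each index $j$ leaves $Q$ either as its minimum or together with $u_j$. Thus $K+Z\ge N$. Since $\mathbb EZ\ge\frac12\mathbb EK$, we get $\mathbb EZ\ge N/3$.

*They are removed in small groups.* By (10), $p/\sigma$ is the law of a continuous-time walk on $R$, started at $u_i$ and stopped at rate $\beta$. The walk jumps at rate at most 3. The sum of $p$ outside the ball of radius $r$ around $u_i$ is therefore at most $(1+\beta/3)^{-r}$.

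Take $r=\lfloor\frac12\log_2N\rfloor$. For large $N$, the ball has at most $3\sqrt N\le N/20$ vertices. By Markov's inequality and a union bound over the steps, the probability that some step removes more than $N/10$ vertices of $T$ is at most $20(1+\beta/3)^{-r}$. This is less than $0.01$ when $C_0$ is large.

*The error.* Suppose no step removes more than $N/10$ vertices of $T$. A node containing $o$ has error greater than 1 for large $M$. Any other node meets $T$ within one removed group or within the final set $R$. Hence $e_1(T)\ge\min\{0.9,Z/N\}\ge0.9Z/N$. It follows that $\liminf_{M\to\infty}\mathbb Ee_1(T)\ge0.3-0.01>1/4$. □
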